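# Cluster size tails of discrete Gaussian fields: a spectral criterion and optimal constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the exponential cluster size bound of Cheng and Ginos can be improved. Consider a centered stationary Gaussian field on $\mathbb Z^d$, $d\ge2$, with a spectral density $f$. Under Moore connectivity, the size of the excursion cluster at the origin has an exponential tail at some threshold if and only if $f$ is essentially bounded. For bounded $f$ and $d\ge3$, the decay rate at threshold $u\to\infty$ is asymptotically between $u^2/(2\|f\|_\infty)$ and $K_d$ times this value, where $K_3=4$ and $K_d=3.813\ldots$ for $d\ge4$. These constants are optimal, and no finite constant exists for $d=2$. The lower bounds come from joining the stripes of a plane wave into one cluster at negligible cost. Under nearest-neighbor connectivity, boundedness is not necessary. For planar densities with a single symmetric pair of power-law poles, we identify exactly which pole locations allow exponential tails. The answer depends on the arithmetic of the location.

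## 1. Introduction

Cluster-based inference compares the extent of an observed group of exceedances with what noise alone would produce. It therefore rests on the tail of a cluster size distribution. Let $X=\{X_t:t\in\mathbb Z^d\}$ be a random field, and write
$$E_u=\{t\in\mathbb Z^d:X_t>u\}$$
for its excursion set. Sites $t,t'$ are adjacent if $\|t-t'\|=1$ under *nearest-neighbor* connectivity, and if $\|t-t'\|_\infty=1$ under *Moore* connectivity. Let $C_u(o)$ be the component of $E_u$ containing the origin $o$. It may be empty or infinite.

Cheng and Ginos [3] study cluster size laws under both rules. For a centered stationary Gaussian field whose covariance $\Gamma$ satisfies $\kappa=\sum_t|\Gamma(t)|<\infty$, their Corollary 5.3 gives
$$\mathbb P(|C_u(o)|\ge k)\le\exp\Big\{-k\Big(\frac{u^2}{2\kappa}-\log\beta\Big)\Big\}\tag{1.1}$$
at high thresholds, where $\beta$ is the square of the vertex degree. This bound controls the truncation error of their Monte Carlo method. We ask how far its hypothesis can be weakened, and how far the coefficient of $u^2$ can be raised.

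The counting argument behind (1.1) goes back to Molchanov and Stepanov [9]; see also Garet [7]. It needs only a bounded spectral density, and we claim no novelty for that direction. Our subject is the converse.

The closest lower bounds concern the spectrum near the origin. It governs the persistence probability, that is, the probability that the field stays above a level on a large interval or ball [4, 5, 6]. Muirhead and Severo [10] obtain subexponential connection probabilities for smooth isotropic fields with slowly decaying, regularly varying covariance. A cluster, however, can choose its shape to follow an oscillation, so other frequencies can matter as much as the origin. To our knowledge, no necessary and sufficient condition for exponential size tails, and no sharp comparison of the rate with the spectral supremum, has been given for $d\ge2$.

Several of our tools are borrowed. Capacity is the standard rate for Gaussian excursions over a set [1, 10]. The excursion sets of one plane wave form the circle percolation model of Meester and Nowicki [8]. Our walks inside these sets, and the width $x+y-\gcd(x,y)$ in Section 4, are familiar from that model and from discrete lines [11]. Forcing rapid sign changes with low frequencies is the idea of superoscillation [2].

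**Assumption 1.1 (Spectral density).** Throughout, $d\ge2$ and $X$ is a nonzero centered stationary Gaussian field with
$$\Gamma(t)=\int_{\mathbb T^d}\mathbf e(\lambda\cdot t)f(\lambda)\,d\lambda,\qquad \mathbb T^d=\mathbb R^d/\mathbb Z^d,\quad \mathbf e(s)=\exp(2\pi\sqrt{-1}\,s).$$
Here $f\ge0$ is even and integrable. It need not be continuous or positive.

We prove the following.

1. Under Moore connectivity, exponential tails occur at some threshold exactly when $\|f\|_\infty<\infty$. Otherwise $\mathbb P(|C_u(o)|\ge k)=e^{-o(k)}$ at every threshold (Theorem 3.1).
2. Under Moore connectivity, for $d\ge3$ and bounded $f$, the coefficient $1/(2\|f\|_\infty)$ of $u^2$ can be improved by at most the factor $K_d$ (Theorem 3.2).
3. The factor $K_d$ is optimal, and for $d=2$ the possible improvement is unbounded (Theorem 3.3).
4. Under nearest-neighbor connectivity, some unbounded densities give exponential tails (Proposition 4.1). In the plane we classify the power-law poles that do so (Theorem 4.2).

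Section 2 expresses the decay rate through capacity. Sections 3 and 4 treat the two connectivity rules, and Section 5 discusses the scope of the results. The longer proofs are in the Appendix.

## 2. The cluster size decay rate

### 2.1. General $d$-dimensional formulation

Write $B_R=\{-R,\dots,R\}^d$, let $e_1,\dots,e_d$ be the standard basis, and let $\langle s\rangle$ be the distance from $s$ to $\mathbb Z$. After a change on a null set, we may assume that for every $\lambda$,
$$f(\lambda)=\sup\{M:\lambda\text{ is a Lebesgue density point of }\{f\ge M\}\}\in[0,\infty].\tag{2.1}$$

Define
$$c_u^-=\liminf_{k\to\infty}-\frac1k\log\mathbb P(|C_u(o)|\ge k),$$
and define $c_u^+$ with the upper limit. We say that the tail is *exponential* at $u$ if $c_u^->0$.

**Remark 2.1 (Root and peak laws).** Suppose all clusters at $u$ are almost surely finite. The root and peak laws of [3] are proportional to weights $w_k$ and $w_k^{\rm peak}$ that satisfy $\mathbb P(|C_u(o)|=k)=kw_k$ and $w_k\le w_k^{\rm peak}\le kw_k$. Hence $c_u^-=\sup\{a\ge0:\mathbb Ee^{aS}<\infty\}$ when $S$ has either law.

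### 2.2. Capacity and the two asymptotic regimes

The Cameron–Martin space $\mathcal H$ consists of the real functions
$$h(t)=\int_{\mathbb T^d}\psi(\lambda)\mathbf e(\lambda\cdot t)\,d\lambda,\qquad \|h\|_{\mathcal H}^2=\int_{\mathbb T^d}\frac{|\psi|^2}{f}<\infty,\tag{2.2}$$
with $\psi=0$ where $f=0$. Since $\psi\in L^1$, each such $h$ tends to zero at infinity.

The covariance matrix $\Sigma_D$ of a finite set $D$ is invertible, because a nonzero trigonometric polynomial vanishes only on a null set. The capacity of $D$ is
$$\operatorname{Cap}(D)=\min\{\|h\|_{\mathcal H}^2:h\ge1\text{ on }D\}=\min\{x^\top\Sigma_D^{-1}x:x_t\ge1\text{ for }t\in D\}.$$
Let $J_k$ be the least capacity of a connected set of $k$ sites. It is nondecreasing in $k$. Put
$$\gamma^-=\liminf_{k\to\infty}J_k/k,\qquad\gamma^+=\limsup_{k\to\infty}J_k/k.$$

Theorem 5.5 of [3] identifies the rate $I_k$ of $w_k$ for fixed $k$ and $u\to\infty$. In our notation, $I_k$ is the minimum of $\|h\|_{\mathcal H}^2/2$ subject to $h\ge1$ on some connected set of $k$ sites and $h\le1$ on its exterior neighbors.

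**Proposition 2.2 (Reduction to capacity).** *Under either connectivity, for $u,m>0$ and $k\ge1$,*
$$\mathbb P(|X_o|<m)^k\,e^{-(u+m)^2J_k/2}\le\mathbb P(|C_u(o)|\ge k)\le\beta^ke^{-u^2J_k/2}.\tag{2.3}$$
*Consequently $c_u^\pm/u^2\to\gamma^\pm/2$ as $u\to\infty$, and $\gamma^+=0$ implies $c_u^+=0$ for all $u\in\mathbb R$. Moreover, $\liminf_kI_k/k=\gamma^-/2$.*

*Proof.* Write $X_D=\Sigma_D^{1/2}Z$ with $Z$ standard normal. The event $X_D\ge u$ places $Z$ in a closed convex set at distance $u\operatorname{Cap}(D)^{1/2}$ from zero. Its probability is thus at most $e^{-u^2\operatorname{Cap}(D)/2}$. At most $\beta^k$ connected sets of size $k$ contain $o$ [3, Section 5.1], which gives the upper bound.

For the lower bound, take $D\ni o$ and $x$ attaining $J_k$. If $|X_t-(u+m)x_t|<m$ on $D$, then $X_D>u$. By a shift of the Gaussian density, symmetry and Jensen's inequality, this event has probability at least
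$$e^{-(u+m)^2J_k/2}\,\mathbb P(|X_t|<m\text{ for all }t\in D).$$
Šidák's inequality [12] states that, for any centered Gaussian vector, the last probability is at least $\prod_t\mathbb P(|X_t|<m)$. This proves (2.3). The two consequences follow by letting $u\to\infty$ or $m\to\infty$, together with monotonicity in $u$.

Finally, $I_k\ge J_k/2$. If $h$ and $D$ attain $J_k$, the component of $\{h\ge1\}$ containing $D$ has some finite size $k'\ge k$, and $h<1$ on its exterior neighbors. Hence $I_{k'}/k'\le J_k/(2k)$. ∎

Thus the two limits discussed in [3, Remark 5.9] commute when the limit in $k$ is read as a lower limit.

## 3. Cluster tails under Moore connectivity

### 3.1. The spectral criterion and optimal constants

**Theorem 3.1 (Spectral criterion).** *Let Assumption 1.1 hold, and use Moore connectivity.*

*(a) If $\|f\|_\infty<\infty$, then (1.1) holds for all $u>0$ with $\|f\|_\infty$ in place of $\kappa$.*

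*(b) If $\|f\|_\infty=\infty$, then $\gamma^+=0$. Hence $\mathbb P(|C_u(o)|\ge k)=e^{-o(k)}$ for every $u\in\mathbb R$.*

In case (b), at any threshold with finite clusters, neither the root law nor the peak law has an exponential moment.

For the quantitative statement, define
$$g(\ell)=\frac1{2\ell\cos^2(\pi\ell)},\qquad K_d=\inf\{g(\ell):2^{1-d}\le\ell<1/2\},$$
with $\inf\varnothing=\infty$. On $(0,1/2)$, the function $g$ decreases up to the root $\ell_*=0.2079\ldots$ of $2\pi\ell\tan(\pi\ell)=1$ and then increases to infinity. Therefore
$$K_2=\infty,\qquad K_3=g(1/4)=4,\qquad K_d=g(\ell_*)=3.813\ldots\quad(d\ge4).$$

**Theorem 3.2 (Two-sided rate bound).** *Let Assumption 1.1 hold with $d\ge3$ and $\|f\|_\infty<\infty$, and use Moore connectivity. Then*
$$\frac1{2\|f\|_\infty}\le\lim_{u\to\infty}\frac{c_u^-}{u^2}\le\lim_{u\to\infty}\frac{c_u^+}{u^2}\le\frac{K_d}{2\|f\|_\infty}.$$

White noise attains the left bound. The next result, proved in the Appendix, shows that the right bound cannot be lowered.

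**Theorem 3.3 (Optimality).** *Let $d\ge2$ and $0<K<K_d$. There is a spectral density $f$, equal to the reciprocal of a positive trigonometric polynomial, for which $\lim_{u\to\infty}c_u^-/u^2>K/(2\|f\|_\infty)$ under Moore connectivity.*

These examples have exponentially decaying covariance, so they belong to the class covered by (1.1).

### 3.2. Clusters built from a plane wave

The wave $\cos(2\pi\xi\cdot t)/\cos(\pi\ell)$ is at least one where the phase $\xi\cdot t$ lies in a window of length $\ell$ modulo one. A path can stay in this window forever if two independent steps have phases of total size at most $\ell$. Moore connectivity always supplies two fairly short steps.

**Lemma 3.4 (Two short steps).** *For each $\xi\in\mathbb R^d$ there are linearly independent $v,w\in\{-1,0,1\}^d$ with $\langle\xi\cdot v\rangle+\langle\xi\cdot w\rangle\le2^{1-d}$.*

*Proof.* Order the $2^d$ points $t\in\{0,1\}^d$ cyclically by $\xi\cdot t$ modulo one. The gaps sum to one, so some two consecutive gaps sum to at most $2^{1-d}$. Let $v,w$ be the corresponding differences. They are independent because three distinct vertices of a cube are never collinear. ∎

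Such paths form parallel stripes, which need not touch. A single stripe may occupy a vanishing fraction of the region on which the wave is paid for, so the stripes must be joined. The difficulty is that $f$ may vanish outside a small, nowhere dense set. In that case no nonzero element of $\mathcal H$ has finite support.

For a trigonometric polynomial $P(t)=\sum_jc_j\mathbf e(\lambda_j\cdot t)$ with distinct $\lambda_j\in\mathbb T^d$ and nonzero $c_j$, define the *energy*
$$\mathcal E(P)=\sum_j|c_j|^2/f(\lambda_j)\in[0,\infty].$$
Its square root satisfies the triangle inequality. For a trigonometric polynomial $H(s)=\sum_rc_r\mathbf e(rs)$ on $\mathbb R$, write similarly $\mathcal E_\xi(H)=\sum_r|c_r|^2/f(r\xi)$. The following result, proved in the Appendix, says that joining the stripes costs nothing to leading order.

**Proposition 3.5 (Joining the stripes).** *For almost every $\xi\in\mathbb R^d$ the following holds. Let $H$ be a real trigonometric polynomial of period one and mean zero, with $H\ge1$ on a closed interval $\mathcal I$ of length $\ell\in(0,1)$. Put $W=\{t:\xi\cdot t\in\mathcal I+\mathbb Z\}$. Let $v,w\in\mathbb Z^d$ be linearly independent, and suppose that*

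*(i) $\langle\xi\cdot v\rangle+\langle\xi\cdot w\rangle\le\ell$;*

*(ii) any two sites of $W$ that differ by $v$ or by $w$ are joined in $\{t:H(\xi\cdot t)\ge1\}$ by a path of uniformly bounded length.*

*Then $\gamma^+\le\mathcal E_\xi(H)/\ell$.*

*Proof of Theorem 3.2, of Theorem 3.1(a), and of Theorem 3.1(b) for $d\ge3$.* If $f$ is bounded and $h\ge1$ on $D$, then
$$|D|\le\sum_th(t)^2=\int|\psi|^2\le\|f\|_\infty\|h\|_{\mathcal H}^2.$$
So $J_k\ge k/\|f\|_\infty$, and (2.3) gives Theorem 3.1(a) and the left bound in Theorem 3.2.

Now let $d\ge3$ and $2^{1-d}\le\ell<1/2$. Take $H(s)=\cos(2\pi s)/\cos(\pi\ell)$, $\mathcal I=[-\ell/2,\ell/2]$, and $v,w$ from Lemma 3.4. Condition (ii) holds because $v$ and $w$ are Moore steps. Hence, for almost every $\xi$,
$$\gamma^+\le g(\ell)/f(\xi).\tag{3.1}$$
Optimizing over $\xi$ and $\ell$ gives $\gamma^+\le K_d/\|f\|_\infty$, also when $\|f\|_\infty=\infty$. Proposition 2.2 completes the proof. ∎

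In the plane, Lemma 3.4 gives only $\ell=1/2$, where $g$ is infinite. The Appendix supplies the extra argument needed for Theorem 3.1(b).

### 3.3. Examples

**Example 3.6 (Band-limited noise).** Let $d=3$, and let $f$ be the indicator of a symmetric set whose measure lies in $(0,1)$. The covariance is not summable, since $f$ has no continuous version. Nevertheless,
$$(1/2+o(1))u^2\le c_u^-\le c_u^+\le(2+o(1))u^2.$$
This holds however small the set is and wherever it lies.

**Example 3.7 (Nonnegative covariance).** If $\Gamma\ge0$ is summable, then $f$ is continuous and $\kappa=f(0)=\|f\|_\infty$. Lemma A.1 with $P\equiv1$ gives $\gamma^\pm=1/\kappa$. The coefficient of $u^2$ in (1.1) is then exact.

## 4. Cluster tails under nearest-neighbor connectivity

Without diagonal steps, the positive set of a plane wave can break into bounded pieces. A pole at such a frequency need not destroy exponential decay. Let $d_\xi(\lambda)$ be the distance in $\mathbb T^d$ from $\lambda$ to $\{\xi,-\xi\}$. Both results of this section are proved in the Appendix.

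**Proposition 4.1 (Poles with exponential tails).** *Let Assumption 1.1 hold, and use nearest-neighbor connectivity. Suppose that $f\le Cd_\xi^{-2}$, and that the components of $\{t:\cos2\pi(\xi\cdot t+\varphi)>0\}$ have size bounded uniformly in $\varphi$. Then $\gamma^->0$, so the tail is exponential at all large thresholds.*

For $\xi=(1/2,\dots,1/2)$ these components are single sites. Take $f=d_\xi^{-1}$ in any dimension $d\ge2$. This one field has exponential tails at high thresholds under nearest-neighbor connectivity, and at no threshold under Moore connectivity.

For $x,y\ge0$, let $\gcd(x,y)$ be the largest $\delta>0$ with $x,y\in\delta\mathbb Z$. Set it to zero if there is no largest such $\delta$.

**Theorem 4.2 (Planar poles).** *Let $d=2$ and $0<\alpha<2$, and use nearest-neighbor connectivity. Suppose that $C^{-1}d_\xi^{-\alpha}\le f\le Cd_\xi^{-\alpha}$, and put $x=\langle\xi_1\rangle$ and $y=\langle\xi_2\rangle$. If*
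$$x+y>\tfrac12\qquad\text{and}\qquad x+y-\gcd(x,y)\ge\tfrac12,\tag{4.1}$$
*then the tail is exponential at all large thresholds. Otherwise $\mathbb P(|C_u(o)|\ge k)=e^{-o(k)}$ for every $u$.*

**Example 4.3 (Moving the pole along a line).** For $\xi=(2/5,y)$, Theorem 4.2 gives the following.

| $y$ | $x+y-\gcd(x,y)$ | Tail at high thresholds |
|---|---|---|
| $1/5$ | $2/5$ | subexponential |
| $3/10$ | $3/5$ | exponential |
| $2/5$ | $2/5$ | subexponential |
| irrational in $(1/10,1/2)$ | $2/5+y$ | exponential |

## 5. Discussion

For Gaussian fields with a spectral density and Moore connectivity, boundedness of $f$ is exactly what an exponential truncation bound requires. For $d\ge3$, the single number $\|f\|_\infty$ also determines the high-threshold rate within a factor of at most four. The choice of connectivity can change the type of the tail, as Section 4 shows.

Several questions remain open here. We do not treat spectral measures with a singular part. We do not prove that $\gamma^-=\gamma^+$ in general. Our exponential bounds concern high thresholds and say nothing about the whole subcritical range. Finally, we give no criterion for arbitrary densities under nearest-neighbor connectivity. Theorem 4.2 shows that such a criterion must take account of the arithmetic of the singular frequencies.

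## Appendix: Proofs

We first prove two lemmas, and then Proposition 3.5, the planar case of Theorem 3.1(b), Theorem 3.3 and the results of Section 4.

### Two auxiliary lemmas

**Lemma A.1 (Localization).** *Use either connectivity. Let $P$ be a real trigonometric polynomial on $\mathbb Z^d$, and let $\theta>0$. Suppose that $\{P\ge1\}\cap B_R$ contains a connected set of at least $(\theta-o(1))|B_R|$ sites as $R\to\infty$. Then $\gamma^+\le\mathcal E(P)/\theta$.*

*Proof.* Assume $\mathcal E(P)<\infty$. Fix $\varepsilon\in(0,\theta)$ and numbers $0<M_j<f(\lambda_j)$. Let $A_j$ be the intersection of $\{f\ge M_j\}$ with a ball about $\lambda_j$, the balls being small enough to embed disjointly in $\mathbb T^d$. Choose a real smooth compactly supported $\chi$ with $\chi=1$ on $[-1,1]^d$ and $\int\chi^2\le(1+\varepsilon)2^d$. Define
$$h_R(t)=\operatorname{Re}\sum_jc_j\int_{A_j}R^d\,\widehat\chi\big(R(\lambda-\lambda_j)\big)\,\mathbf e(\lambda\cdot t)\,d\lambda.$$

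Replacing each $A_j$ by $\mathbb R^d$ would give $P(t)\chi(t/R)$. Therefore
$$\sup_{B_R}|h_R-P|\le\sum_j|c_j|\int|\widehat\chi(z)|\,\mathbf 1\{\lambda_j+z/R\notin A_j\}\,dz.$$
This tends to zero, since $\widehat\chi$ is bounded and integrable and $\lambda_j$ is a density point of $A_j$ by (2.1).

Taking the real part does not increase the norm in (2.2), because $f$ is even. By disjointness and Plancherel's theorem,
$$\|h_R\|_{\mathcal H}^2\le(1+\varepsilon)(2R)^d\sum_j|c_j|^2/M_j.$$
For large $k$, take the least integer $R$ with $(\theta-\varepsilon)(2R)^d\ge k$. Then $h_R\ge1-o(1)$ on a connected set of at least $k$ sites, so
$$\gamma^+\le\frac{1+\varepsilon}{\theta-\varepsilon}\sum_j\frac{|c_j|^2}{M_j}.$$
Let $\varepsilon\downarrow0$ and $M_j\uparrow f(\lambda_j)$. ∎

We now specify the frequencies for which Proposition 3.5 holds. Regard $f$ as a periodic function on $\mathbb R^d$. Dilations act continuously on $L^1_{\rm loc}$, so a diagonal argument gives an infinite set $\mathcal N$ of primes such that, for almost every $\xi$,
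$$\lim_{n\to\infty,\ n\in\mathcal N}f\big((r+m/n)\xi\big)=f(r\xi)<\infty\qquad\text{for all }r\in\mathbb Q\setminus\{0\},\ m\in\mathbb Z.\tag{A.1}$$
Call $\xi$ *generic* if (A.1) holds at every point of $\xi+\mathbb Z^d$ and $1,\xi_1,\dots,\xi_d$ are linearly independent over $\mathbb Q$. Almost every $\xi$ is generic.

Let $\mathcal P$ be the class of real trigonometric polynomials on $\mathbb R$ whose frequencies are nonzero rationals. For generic $\xi$, distinct rationals $r$ give distinct points $r\xi$ of $\mathbb T^d$. So for $G\in\mathcal P$, the function $t\mapsto G(\xi\cdot t)$ has energy $\mathcal E_\xi(G)$.

**Lemma A.2 (Dilution).** *Let $\xi$ be generic, let $G\in\mathcal P$ satisfy $\mathcal E_\xi(G)<\infty$, and let $s_0\in\mathbb R$ and $\varepsilon>0$. Put $\Phi_{m,n}(s)=\cos^{2m}(\pi(s-s_0)/n)$. There is $m$ such that, for all large $n\in\mathcal N$, we have $G\Phi_{m,n}\in\mathcal P$ and $\mathcal E_\xi(G\Phi_{m,n})<\varepsilon$.*

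*Proof.* The frequencies of the product are $r+j/n$, where $r$ is a frequency of $G$ and $|j|\le m$. For large $n$ they are distinct and nonzero. By (A.1) and Parseval's identity,
$$\lim_{n\to\infty,\ n\in\mathcal N}\mathcal E_\xi(G\Phi_{m,n})=\mathcal E_\xi(G)\int_0^1\cos^{4m}(\pi s)\,ds.$$
The integral tends to zero as $m\to\infty$. ∎

### Proof of Proposition 3.5

Let $\xi$ be generic, and assume $\mathcal E_\xi(H)<\infty$. After changing the signs of $v$ and $w$ if necessary,
$$\xi\cdot v=j+a,\qquad\xi\cdot w=j'-b,$$
where $j,j'\in\mathbb Z$, $a,b>0$ and $a+b\le\ell$. The ratio $a/b$ is irrational, because $\xi$ is generic and $v,w$ are independent. Adding an integer vector to $\xi$ changes neither the hypotheses nor $\mathcal E_\xi(H)$, so we may assume $j\ne0$.

*Step 1: parallel walks.* Write $\mathcal I=[c,c+\ell]$ and $\mathcal I_0=[c,c+a+b)$. For $t\in W$, let $s(t)\in\mathcal I$ represent $\xi\cdot t$ modulo one. Define a walk by moving from $t$ to $t+v$ if $s(t)<c+b$, and to $t+w$ otherwise. Each move adds $a$ or $-b$ to $s(t)$. The walk stays in $W$, and after a bounded number of moves its phase stays in $\mathcal I_0$.

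Suppose the first $i$ moves from $t_0$ use $v$ exactly $p$ times and $w$ exactly $p'$ times. Then $|pa-p'b|\le\ell$, and the position is
$$t_i=t_0+i\,\frac{bv+aw}{a+b}+(pa-p'b)\,\frac{v-w}{a+b}.$$
Hence there is a constant $R_1$ such that any two walks satisfy
$$\|t_i-t_i'\|_\infty\le\|t_0-t_0'\|_\infty+R_1\qquad\text{for all }i.\tag{A.2}$$

*Step 2: recurrence.* Let $s_0$ be interior to $\mathcal I_0$, let $\delta>0$, and let $N\ge1$ be coprime to $j$. We claim that every walk reaches, within a number of moves independent of its starting point, a site $t$ with
$$\operatorname{dist}(\xi\cdot t-s_0,N\mathbb Z)<\delta.\tag{A.3}$$

We may assume $s(t_0)\in\mathcal I_0$ and $(s_0-\delta,s_0+\delta)\subset\mathcal I_0$. For each $i\ge0$, exactly one integer pair $(p,p')$ with $p+p'=i$ satisfies $s(t_0)+pa-p'b\in\mathcal I_0$. That pair must describe the walk at time $i$.

Choose $0\le p_0<N$ with $\xi\cdot t_0-s(t_0)+p_0j\in N\mathbb Z$. Since $a/b$ is irrational, there is $m_1$, independent of $t_0$, such that $\{mNa:1\le m\le m_1\}$ comes within less than $\delta$ of every point modulo $Nb$. So we can choose $p=p_0+mN$ with $1\le m\le m_1$, and $p'\in N\mathbb Z$, such that
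$$|s(t_0)+pa-p'b-s_0|<\delta.$$
As $p\ge1$ and $|pa-p'b|<a+b$, the integer $p'$ is nonnegative and bounded. The walk therefore visits $t=t_0+pv+p'w$ in bounded time. At this site,
$$\xi\cdot t=\big[\xi\cdot t_0-s(t_0)+pj+p'j'\big]+\big[s(t_0)+pa-p'b\big].$$
The first bracket lies in $N\mathbb Z$, which proves (A.3).

*Step 3: making a cube positive without damaging the stripes.* Since $\xi_1$ is irrational, $W$ has density $\ell$, and there is $R_0$ such that every site is within sup-distance $R_0$ of $W$. Let $Q$ be a cube centered at $o$ of radius at least $2R_0+1+R_1$. Choose $s_0$ interior to $\mathcal I_0$ so that $H$ vanishes at none of the points
$$s_q=s_0+\xi\cdot q,\qquad q\in Q.$$
These points are distinct. Take $\eta>0$ smaller than their mutual distances, and so small that $H<0$ on $[s_q-\eta,s_q+\eta]$ whenever $H(s_q)<0$. For large $n\in\mathcal N$, set
$$F(s)=\prod_{q\in Q:\ H(s_q)<0}\Big\{\sin^2\frac{\pi(s-s_q)}n-\sin^2\frac{\pi\eta}n\Big\}.$$

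The factor indexed by $q$ is nonpositive only when $\operatorname{dist}(s-s_q,n\mathbb Z)\le\eta$, and there $H(s)<0$ by periodicity. Among the points $s_{q'}$, it is negative at $s_q$ and positive at all the others. Hence
$$FH\ge0\ \text{ on }\{H\ge0\},\qquad F(s_q)H(s_q)>0\ \text{ for all }q\in Q.$$

The frequencies of $FH$ have the form $r+m/n$, where $r$ is a frequency of $H$ and $|m|\le|Q|$. Since $f(r\xi)>0$, (A.1) lets us fix a large $n\in\mathcal N$, with $n>|j|$, for which $FH\in\mathcal P$ and $\mathcal E_\xi(FH)<\infty$. Let $G$ be a positive multiple of $FH$ so large that $H+G>1$ at every $s_q$.

*Step 4: joining the walks.* Fix $\varepsilon>0$, and take $m$ from Lemma A.2. Since $\Phi_{m,n'}(s_q)\to1$ as $n'\to\infty$, we can choose $n'\in\mathcal N$, with $n'>|j|$, such that $\mathcal E_\xi(G\Phi_{m,n'})<\varepsilon$ and
$$\widetilde H=H+G\Phi_{m,n'}$$
exceeds one at every $s_q$. Put $P(t)=\widetilde H(\xi\cdot t)$. Because $\widetilde H\ge H$ on $\{H\ge0\}$, the set $\{P\ge1\}$ contains $W$ and all the paths in (ii).

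The function $\widetilde H$ has period $N=nn'$, which is coprime to $j$. By continuity, there is $\delta>0$ such that (A.3) implies $t+Q\subset\{P\ge1\}$.

Let $t_0,t_0'\in W$ be within sup-distance $2R_0+1$. By Step 2, there is a bounded time $i$ with $t_i+Q\subset\{P\ge1\}$. By (A.2), this cube contains $t_i'$. So $t_0$ and $t_0'$ are joined in $\{P\ge1\}$ by a path of bounded length.

Any two sites of $W\cap B_R$ are linked by a chain of such pairs: follow a lattice path in $B_R$ and replace each site by a nearest site of $W$. Thus, for a constant $R_2$, the set $W\cap B_R$ lies in one component of $\{P\ge1\}\cap B_{R+R_2}$. Lemma A.1 gives
$$\gamma^+\le\big(\mathcal E_\xi(H)^{1/2}+\varepsilon^{1/2}\big)^2/\ell.$$
Let $\varepsilon\downarrow0$. ∎

### Proof of Theorem 3.1(b) for $d=2$

By compactness, there is $\omega\in\mathbb T^2$ such that $f$ is essentially unbounded on every neighborhood of $\omega$. After reflecting and exchanging coordinates, $\omega=(x,y)$ with $0\le y\le x\le1/2$.

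It suffices to find a constant $C$ with the following property: for every $\varepsilon>0$ and almost every $\xi$ in some neighborhood of $\omega$, which may depend on $\varepsilon$,
$$\gamma^+\le C\big(1/f(\xi)+\varepsilon\big).\tag{A.4}$$

*Case 1: $x<1/2$.* The Moore steps $v=e_2$ and $w=e_1-e_2$ satisfy $\langle\omega\cdot v\rangle+\langle\omega\cdot w\rangle=x$. Fix $\ell\in(x,1/2)$. The proof of (3.1) then applies to almost every $\xi$ near $\omega$.

*Case 2: $x=1/2$ and $y>0$.* Choose an integer $q\ge1/y$ with $\langle2qy\rangle<1/(q+1)$. If $y$ is rational, take a multiple of its denominator. Otherwise take a large continued fraction denominator of $2y$. Put $v=2e_1$, and choose $w\in\{(0,q),(1,q)\}$ with $\langle\omega\cdot w\rangle<1/(2q+2)$. Note that $\langle\omega\cdot v\rangle=0$.

The functions $s\mapsto\cos2\pi(s+iy)$, $0\le i\le q$, have at most $2q+2$ zeros in total modulo one. Hence there are $\delta>0$ and a closed interval $\mathcal I$ of length $\ell>\langle\omega\cdot w\rangle$ on which they all have absolute value at least $2\delta$. Let $\sigma_i$ be their signs on $\mathcal I$. Shifting $\mathcal I$ by $1/2$ if needed, we have $\sigma_0=1$.

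The signs are not all equal. Otherwise, for $s\in\mathcal I$, the points $s+iy$ would have representatives in $(-1/4,1/4)$ with consecutive differences exactly $y$, which contradicts $qy\ge1$.

Let $H(s)=\cos(2\pi s)/\delta$. For $\xi$ near $\omega$, condition (i) of Proposition 3.5 holds. Moreover, for each $t\in W$, consider the block of sites $t+(i',i)$ with $|i'|\le2$ and $0\le i\le q$. At such a site the wave $H(\xi\cdot(t+(i',i)))$ has absolute value at least one and sign $(-1)^{i'}\sigma_i$.

Each positive site of the block has a positive Moore neighbor in each adjacent row of the block. The positive sites of two adjacent rows with opposite signs $\sigma_i$ form a connected zigzag. So all positive sites of the block are connected. The block contains $t$, $t+v$ and $t+w$, and (ii) follows. Thus $\gamma^+\le1/(2\delta^2\ell f(\xi))$.

*Case 3: $\omega=(1/2,0)$.* Here the wave is locally positive on alternate columns. We connect these columns with a second function whose positive peaks are higher than its troughs are deep.

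By (A.1), there are $n\ge1$ and a set $Z$ of generic points, of positive measure, such that $f(\zeta)>0$ and $f((1+1/n)\zeta)>0$ for $\zeta\in Z$. The periodic function
$$\cos(2\pi s)+\cos\big(2\pi(1+1/n)s\big)$$
equals $2$ at zero. It never equals $-2$, because $n$ and $n+1$ have opposite parity. So there are a positive multiple $G_0$ of it and $\delta\in(0,1/2)$ with
$$G_0(0)>1+\delta,\qquad G_0\ge-1+2\delta.\tag{A.5}$$
Fix $\ell\in(0,1/4)$ with $\cos(2\pi\ell)\ge1-\delta$. Neither $\delta$ nor $\ell$ will depend on $\varepsilon$.

Given $\varepsilon$, apply Lemma A.2 to $G_0$, with $s_0=0$, at each $\zeta\in Z$. A single pair $(m,n')$ works on a subset of positive measure. Put
$$G(s)=(G_0\Phi_{m,n'})(nn's).$$
Then $G$ has period one and mean zero, and it satisfies (A.5). Also $\mathcal E_\eta(G)<\varepsilon$ on a set of points $\eta=\zeta/(nn')$ of positive measure.

For each such $\eta$, the coordinate $\eta_2$ is irrational. So there is $L$ such that every progression $s,s+\eta_2,\dots,s+L\eta_2$ contains a point where $G>1+\delta$. A single $L$ works on a subset $U$ of positive measure. The doubling map of $\mathbb T^2$ is ergodic, so for almost every $\xi$ there is an integer $r\ge1$ with $r\xi\in U+\mathbb Z^2$. Take
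$$H(s)=\frac{\cos(2\pi s)+G(rs)}{\delta},\qquad\mathcal I=[-\ell/2,\ell/2],\qquad v=2e_1,\quad w=e_2.$$
Then $H(s)\ge1$ whenever $\langle s\rangle\le\ell$, and also whenever $G(rs)>1+\delta$.

For $\xi$ near $\omega$, condition (i) holds. Let $t\in W$, and consider the block $t+\{0,1,2\}\times\{0,\dots,L\}$. If $\xi$ is close enough to $\omega$, the phases in its two outer columns are within $\ell$ of $\mathbb Z$, so $H\ge1$ there. By the choice of $L$, the middle column also contains a site where $H\ge1$. This joins $t$ to $t+v$. Since $w$ is a single step, (ii) holds. Therefore
$$\gamma^+\le\frac{\mathcal E_\xi(H)}{\ell}\le\frac2{\delta^2\ell}\Big(\frac1{2f(\xi)}+\varepsilon\Big),$$
which proves (A.4). ∎

### Proof of Theorem 3.3

We begin with an identity that is valid for any $\xi$ and any cube $B=B_R$. Let $V\subset\mathbb R^B$ be the linear space of restrictions of the waves $A\cos2\pi(\xi\cdot t+\varphi)$. For an orthonormal basis $(\nu_i)$ of $V^\perp$, put
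$$p(\lambda)=\sum_i\Big|\sum_{t\in B}\nu_i(t)\mathbf e(\lambda\cdot t)\Big|^2.$$
This is an even nonnegative trigonometric polynomial with $p(\pm\xi)=0$. For $h$ as in (2.2), write $h_z=(h(z+t))_{t\in B}$. Parseval's identity gives
$$\sum_{z\in\mathbb Z^d}\operatorname{dist}(h_z,V)^2=\int p\,|\psi|^2.\tag{A.6}$$

Fix $K<K'<K''<K_d$. Choose an irrational $\eta\in(0,2^{-d})$ so small that $g\ge K''$ on $[2^{1-d}-\eta,1/2)$, and take
$$\xi=(2^{-1},2^{-2},\dots,2^{-(d-1)},\eta).$$
For a Moore step $z\ne\pm e_d$, the sum $\sum_{i<d}z_i2^{-i}$ is a nonzero multiple of $2^{1-d}$ of absolute value less than one. Hence $\langle\xi\cdot z\rangle\ge2^{1-d}-\eta$.

A wave of amplitude $A=1/\cos(\pi\ell)$, with $0\le\ell<1/2$, is at least one exactly where its phase lies in an arc of length $\ell$. If $\ell<2^{1-d}-\eta$, the components of this set are therefore segments parallel to $e_d$. Each has fewer than $1+1/(2\eta)$ sites. Fix an integer $L>1+1/(2\eta)$.

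For $x\in\mathbb R^B$, let $N(x)$ count the sites of $B$ that lie in a connected subset of $\{x\ge1\}$ with $L$ sites. The function $N$ is upper semicontinuous.

Suppose $x\in V$ and $N(x)>0$. Then $A\ge1$ and $\ell\ge2^{1-d}-\eta$, so $\ell=A^2/(2g(\ell))\le A^2/(2K'')$. Equidistribution of the multiples of $\eta$ gives, uniformly in $\ell$ and $\varphi$ as $R\to\infty$,
$$N(x)\le(\ell+o(1))|B|,\qquad\|x\|^2=A^2(1/2+o(1))|B|.$$
We can therefore fix $R$ so large that $K'|B_{R-L}|>K|B_R|$ and
$$K'N(x)<\|x\|^2\qquad\text{for all }x\in V\text{ with }N(x)>0.\tag{A.7}$$

There is then $\Lambda>0$ such that
$$K'N(x)\le\|x\|^2+\Lambda\operatorname{dist}(x,V)^2\qquad\text{for all }x\in\mathbb R^B.\tag{A.8}$$
Indeed, otherwise there would be vectors $x_n$ with $\|x_n\|^2+n\operatorname{dist}(x_n,V)^2<K'N(x_n)\le K'|B|$. A subsequence would converge to some $x\in V$. Upper semicontinuity would give $N(x)\ge1$ and $\|x\|^2\le K'N(x)$, contrary to (A.7).

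Define $f=(1+\Lambda p/|B|)^{-1}$, so that $\|f\|_\infty=1$. Let $h\ge1$ on a connected set $D$ with $|D|\ge L$. Each $t\in D$ lies in a connected subset of $D\cap(t+B_L)$ with $L$ sites, so it contributes to $N(h_z)$ whenever $t-z\in B_{R-L}$. Summing (A.8) over $z$ and using (A.6) gives
$$K'|D|\,|B_{R-L}|\le\int(|B|+\Lambda p)|\psi|^2=|B|\,\|h\|_{\mathcal H}^2.$$
Thus $\gamma^->K$, and Proposition 2.2 applies. ∎

### Proof of Proposition 4.1

Let $L$ exceed the size of every positive component. Take $B=B_L$, with $V$ and $p$ as in (A.6).

For a connected set $D_0\ni o$ with $L$ sites, the polyhedron $\{x\in\mathbb R^B:x\ge1\text{ on }D_0\}$ is disjoint from $V$. Its projection onto $V^\perp$ is a polyhedron, hence closed, and omits zero. There are finitely many sets $D_0$, so all these polyhedra have squared distance at least some $\delta>0$ from $V$.

If $h\ge1$ on a connected set $D$ with $|D|\ge L$, then $\operatorname{dist}(h_z,V)^2\ge\delta$ for every $z\in D$. By (A.6),
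$$\delta|D|\le\|pf\|_\infty\|h\|_{\mathcal H}^2.$$
Since $p$ is smooth, nonnegative and zero at $\pm\xi$, we have $p=O(d_\xi^2)$. So $pf$ is bounded and $\gamma^->0$. ∎

### Proof of Theorem 4.2

After reflecting coordinates, $\xi=(x,y)$. Write $\delta=\gcd(x,y)$.

*Suppose (4.1) holds.* Then $x,y>0$. Consider a component of the positive set of a wave of frequency $\xi$, and represent its phases in $(-1/4,1/4)$. A step $e_1$ within the component changes the representative by a number in $(-1/2,1/2)$ congruent to $x$, hence by $x$. Likewise, a step $e_2$ changes it by $y$. So on the component the representative equals a constant plus
$$xt_1+yt_2=x(t_1-t_2)+(x+y)t_2.$$

As $x+y>1/2$, distinct sites of the component have distinct values of $t_1-t_2$. By connectedness, these values are consecutive integers. A component with at least $L$ sites therefore yields $L$ consecutive points of an orbit of rotation by $x$ on $\mathbb R/(x+y)\mathbb Z$, all avoiding a closed arc of length $x+y-1/2>0$.

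If $\delta=0$, the rotation is irrational, which bounds $L$ uniformly. If $\delta>0$, any $(x+y)/\delta$ consecutive points fill a coset of $\delta\mathbb Z$. That coset meets the arc, because $x+y-1/2\ge\delta$. In both cases Proposition 4.1 applies.

*Suppose (4.1) fails.* We have $f\ge c_0$ for some $c_0>0$, and $f(\pm\xi)=\infty$ by (2.1). So a wave of frequency $\xi$ has zero energy, and every trigonometric polynomial has energy at most its mean square divided by $c_0$.

We claim that there is a set $W_0$ of density $\theta>0$ with the following property. For every $\varepsilon>0$, some real trigonometric polynomial $P_0$ has $\mathcal E(P_0)\le\varepsilon$, and every site of $W_0$ starts an infinite path in $\{P_0\ge1\}$ with steps $e_1$ and $-e_2$. If $\xi=0$, take $P_0\equiv1$. Two cases remain.

1. Let $\delta>0$, so that $x+y-\delta<1/2$. Fix $\ell\in(x+y-\delta,1/2)$, and put
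$$P_0(t)=\frac{\cos2\pi(\xi\cdot t-\ell/2)}{\cos(\pi\ell)},\qquad W_0=\{t:\xi\cdot t\in[0,\ell-(x+y-\delta)]+\mathbb Z\}.$$
The set $W_0$ has positive density, by periodicity if $\xi$ is rational and by equidistribution otherwise. Start from a site of $W_0$, and let $s$ be the accumulated change of phase. Step by $e_1$ if $s<y$, and by $-e_2$ otherwise. Then $s$ stays in $\{0,\delta,\dots,x+y-\delta\}$. The phase stays in $[0,\ell]+\mathbb Z$, so the path stays in $\{P_0\ge1\}$.

2. Let $x/y$ be irrational and $x+y\le1/2$. Put $P_0(t)=H(\xi\cdot t)$, where
$$H(s)=A\cos(2\pi s)+2\sin^{2m}(2\pi s).$$
First choose $m$ so that the second term has mean square at most $c_0\varepsilon$. Then choose $A$ so that $H\ge1$ on $[-1/4,1/4]$. The set $W_0=\{t:\langle\xi\cdot t\rangle\le1/4\}$ has density $1/2$. The walk in Step 1 of the proof of Proposition 3.5, with $v=e_1$ and $w=-e_2$, stays in $W_0$.

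This proves the claim. Now let $T_L=\{t:t_1\in L\mathbb Z\text{ or }t_2\in L\mathbb Z\}$, and put
$$P=P_0+(1+\|P_0\|_\infty)\mathbf 1_{T_L}.$$
Since $T_L$ is periodic, $P$ is a trigonometric polynomial. We have $P\ge P_0$ everywhere and $P\ge1$ on $T_L$. Each of the paths above meets $T_L$ within $2L$ steps, and $T_L\cap B_R$ is connected. Hence $W_0\cap B_{R-2L}$ lies in one component of $\{P\ge1\}\cap B_R$. Lemma A.1 gives
$$\gamma^+\le\frac1\theta\Big(\sqrt\varepsilon+(1+\|P_0\|_\infty)\sqrt{\frac2{c_0L}}\Big)^2.$$
Letting $L\to\infty$ and then $\varepsilon\downarrow0$ shows that $\gamma^+=0$. Proposition 2.2 completes the proof. ∎
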